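# Disjoint Directed Cycles: A Short Proof of the Integrality Gap and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salavatipour and Verstraete proved that packing edge-disjoint or vertex-disjoint cycles in a directed graph has integrality gap $\Omega(\frac{\log n}{\log\log n})$ and is quasi-NP-hard to approximate within $O(\log^{1-\epsilon} n)$, for every $\epsilon>0$. We give a short proof of both statements. It uses one gadget, the directed grid, and one greedy matching that closes paths into cycles. The proof of the gap is self-contained, and the hardness proof quotes only the standard hardness of Label Cover. The argument also gives somewhat more: for some constant $\gamma>0$, neither problem has a $\gamma\frac{\log n}{\log\log n}$-approximation unless $NP\subseteq DTIME(n^{O(\log\log n)})$.

## 1 Introduction

Given a directed graph $G$, the edge-disjoint cycle packing problem (EDC) asks for as many pairwise edge-disjoint directed cycles as possible. The vertex-disjoint problem (VDC) asks the same for vertex-disjoint cycles. We write $\nu_e(G)$ and $\nu_v(G)$ for the two optima. In the fractional relaxations, cycles receive non-negative weights, the total weight through each edge (respectively, vertex) is at most 1, and the sum of the weights is maximized. The fractional optima are $\nu_e^*(G)$ and $\nu_v^*(G)$. The integrality gap is the largest value of $\nu_e^*/\nu_e$ (respectively, $\nu_v^*/\nu_v$) over graphs of a given order.

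**Known results:** Both problems have $O(\sqrt n)$-approximations [9, 12]. The main result of Salavatipour and Verstraete [12] is that both have integrality gap $\Omega(\frac{\log n}{\log\log n})$, and that neither has an $O(\log^{1-\epsilon}n)$-approximation unless $NP\subseteq DTIME(2^{\mathrm{polylog}(n)})$. They add, without proof, that the hardness factor becomes $\Omega(\frac{\log n}{\log\log n})$ if $NP\not\subseteq DTIME(2^{n^\delta})$ for some small $\delta>0$. The gap and the $\log^{1-\epsilon}n$ hardness also appear in the journal paper [9]. We know of no later simplification, and we compare our proof with the one written in [12].

That proof uses two families of gadgets. Each crossing of a grid-like graph in the first family is replaced by a block of a doubled graph from the second. The incidences follow a regular uniform hypergraph of large girth, built from explicit graphs of large girth. For the hardness result, it also needs a strengthening of a theorem of Ma and Wang [10] on disjoint paths, which is attributed to an inspection of their proof.

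**Related results:** For undirected graphs, Friggstad and Salavatipour [6] proved that EDC is hard to approximate within $\log^{1/2-\epsilon}n$ unless NP has randomized quasi-polynomial algorithms. Guruswami and Lee [8] used large girth to exclude unintended solutions when packing copies of a fixed graph.

Here we prove the integrality gap (Theorem 1), and hardness within $\Omega(\frac{\log n}{\log\log n})$ assuming $NP\not\subseteq DTIME(n^{O(\log\log n)})$ (Theorem 3). The latter implies both hardness statements of [12].

The gap instance is easy to describe. Take a graph of degree about $k$ and girth more than $k$. Replace each edge by two opposite directed edges, and each vertex by a grid in which any two U-turns must cross. Half-integrally, we can pack one cycle for every original edge. Integrally, each grid accommodates only one U-turn, and a cycle without U-turns is long. No hypergraph or second family of gadgets is needed. For the hardness result, the single grid is replaced by two layers of grids that encode a Label Cover instance.

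**Remark:** Several ideas are borrowed. The plan of adding feedback edges to acyclic pieces and using girth to make unintended cycles long is from [12], as is the use of vertex splitting. The grid with pairwise crossing paths goes back to Garg, Vazirani and Yannakakis [7]. Joining far-apart vertices to keep the girth large is in the spirit of Erdős and Sachs [4]. Ma and Wang [10] reduced Label Cover to disjoint paths, and Chitnis [3] used disjoint paths in grids to enforce inequalities between labels. Our contribution is the direct pairing of terminals in Lemma 3 and the short reduction in Lemma 4.

Unless it appears in the name of a complexity class, $n$ is the order of the cycle packing instance. Logarithms are to base 2, $[k]=\{1,\dots,k\}$, and "disjoint" means vertex-disjoint. A path may consist of a single vertex.

## 2 Integrality Gap of Directed EDC and VDC

We begin with the usual reduction, which lets us work with VDC throughout.

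**Lemma 1.** *From a digraph $G$ one can construct in linear time a digraph $G'$, with twice as many vertices, such that $\nu_e(G')=\nu_v(G)$ and $\nu^*_e(G')=\nu^*_v(G)$.*

*Proof.* Replace each vertex $v$ by an edge $v^-v^+$ and each edge $uv$ by $u^+v^-$. The cycles of $G$ and $G'$ correspond bijectively, and the constraint on $v^-v^+$ is the constraint on $v$. The constraint on $u^+v^-$ is redundant, because every cycle through that edge also uses $u^-u^+$. □

**Theorem 1.** *Directed VDC and directed EDC both have integrality gap $\Omega(\frac{\log n}{\log\log n})$.*

Let $X$ and $Y$ be finite linearly ordered sets, identified with $[|X|]$ and $[|Y|]$. The *grid* with inputs $X$ and outputs $Y$ has vertex set $X\times Y$, where $(x,y)$ lies in row $x$ and column $y$, as in a matrix. Its edges go right, $(x,y)\to(x,y+1)$, and up, $(x,y)\to(x-1,y)$. Every edge raises the *level* $y-x$ by one, so the grid is acyclic.

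*Input* $x$ is the vertex $(x,1)$, and *output* $y$ is the vertex $(1,y)$. The *hook* from input $x$ to output $y$ goes right to $(x,y)$ and then up.

**Lemma 2.** *Let $x<x'$. There are disjoint paths from input $x$ to output $y$ and from input $x'$ to output $y'$ if and only if $y<y'$. In that case the two hooks are disjoint.*

*Proof.* If $y<y'$, the first hook lies in $[x]\times[y]$. The second stays in row $x'$ and column $y'$, so it avoids this set.

Suppose $y\ge y'$, and let $P$ and $P'$ be any two such paths. Each has exactly one vertex on every level from $1-x$ to $y'-1$. On the first of these levels $P$ is in column 1, so it is weakly left of $P'$. On the last, $P'$ is at $(1,y')$, the leftmost vertex of the level, so $P$ is weakly right of $P'$. The difference of their column numbers changes by at most one per level. It is therefore zero on some level, and there the paths meet. □

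A *network* is an acyclic digraph $A$ with $m\ge2$ terminal *pairs* $(s_i,t_i)$, where the sources $s_i$ are distinct and the sinks $t_i$ are distinct. A *route* is a path from some $s_i$ to its own sink $t_i$. Let $\rho(A)$ be the maximum number of disjoint routes. Two different pairs $i$ and $j$ *interfere* if there is a path from $s_i$ to $t_j$ or from $s_j$ to $t_i$.

The following lemma turns routes into cycles. It serves for both the gap and the hardness result.

**Lemma 3.** *Let $\Delta,g\ge2$ be integers and $N=\Delta^{2g}$. Let $A$ be a network with $m$ pairs, each of which interferes with fewer than $\Delta$ others. In time polynomial in $N$ and the size of $A$, one can construct a digraph $G$ on $N|V(A)|$ vertices with the following properties.*

1. *$\nu_v(G)\le N\big(\rho(A)+\frac mg\big)$.*
2. *If $\rho(A)=m$, then $\nu_v(G)\ge Nm/4$.*
3. *If every pair can be given a route so that each vertex lies on at most two of these routes, then $\nu_v^*(G)\ge Nm/8$.*

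*Proof.* Take $N$ disjoint copies of $A$. Let $\Gamma$ be the undirected graph on their $Nm$ pairs in which interfering pairs are adjacent. We build a matching $M$ on the vertices of $\Gamma$, starting with $M=\emptyset$:

> While some two unmatched pairs are at distance at least $2g$ (possibly infinite) in $\Gamma\cup M$, match them.

Then $M$ and $\Gamma$ have no common edge. Every cycle of $\Gamma\cup M$ that contains an edge of $M$ has length more than $2g$, as one sees by considering the last of its edges to be added to $M$.

The graph $\Gamma\cup M$ has maximum degree at most $\Delta$. At the end, all unmatched pairs are within distance $2g-1$ of one another. Their number is thus at most $1+\Delta+\dots+\Delta^{2g-1}<N\le Nm/2$, and so $|M|\ge Nm/4$.

Obtain $G$ from the $N$ copies by adding the *feedback edges* $t_is_j$ and $t_js_i$ for every $ij\in M$. There are at most $Nm$ feedback edges.

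For (2) and (3), use the given routes in every copy. If $ij\in M$, then the routes of $i$ and $j$ are disjoint, since otherwise $i$ and $j$ would interfere. Together with the two feedback edges they form a cycle. These $|M|$ cycles are disjoint in case (2). In case (3) each vertex lies on at most two of them, and we give each weight $\frac12$.

For (1), let $C$ be a cycle of $G$ with $\ell$ feedback edges. Since $A$ is acyclic, $\ell\ge1$. We claim that *$C$ contains a route of one of the copies, or $\ell>g$.*

Deleting the feedback edges cuts $C$ into $\ell$ paths. In cyclic order, the $h$-th path runs from $s_{i_h}$ to $t_{j_h}$, where $j_hi_{h+1}\in M$ and $i_{\ell+1}=i_1$. If none of these paths is a route, then $i_hj_h$ is an edge of $\Gamma$ for every $h$. Hence
$$i_1,\ j_1,\ i_2,\ j_2,\ \dots,\ i_\ell,\ j_\ell,\ i_1$$
is a closed walk of length $2\ell$ whose edges alternate between $\Gamma$ and $M$. Take a shortest segment of positive length that begins and ends at the same vertex. There are no loops, and $\Gamma$ and $M$ share no edge, so this segment has length at least 3 and is a cycle. By alternation it contains an edge of $M$. Thus $2\ell>2g$, which proves the claim.

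In a family of disjoint cycles, at most $N\rho(A)$ contain a route, and at most $Nm/g$ use more than $g$ feedback edges. This gives (1). □

**Proof of Theorem 1:** For $k\ge2$, let $A$ be the $k\times k$ grid, with $s_i$ equal to input $i$ and $t_i$ equal to output $k+1-i$. By Lemma 2 any two routes meet, so $\rho(A)=1$. The $k$ hooks from $s_i$ to $t_i$ cover each vertex at most twice, since only one of them starts in its row and only one ends in its column.

Apply Lemma 3 with $m=\Delta=g=k$. The resulting graph has $n=k^{2k+2}$ vertices and satisfies
$$\nu_v(G)\le 2N,\qquad \nu_v^*(G)\ge Nk/8 .$$
The ratio is at least $k/16$. Moreover $\log n=(2k+2)\log k$ and $\log\log n\ge\log k$, so $k=\Omega(\frac{\log n}{\log\log n})$. For other values of $n$, take the largest $k$ with $k^{2k+2}\le n$ and add isolated vertices. Lemma 1 transfers the bound to EDC. □

## 3 Hardness of Directed EDC and VDC

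An instance of *Label Cover* consists of a simple bipartite graph $(U,V,E)$ without isolated vertices, a label set $[L]$, and a relation $R_e\subseteq[L]\times[L]$ for each edge $e$. A labelling $f:U\cup V\to[L]$ *satisfies* the edge $e=uv$, where $u\in U$ and $v\in V$, if $(f(u),f(v))\in R_e$. The following is the only result we quote.

**Theorem 2.** [1, 2, 5, 11] *Given a 3-CNF formula $\varphi$ of size $\sigma$ and an integer $g\ge2$, one can construct deterministically, in time $\sigma^{O(\log g)}$, a Label Cover instance whose maximum degree $d$ and number of labels $L$ are at most $g^{O(1)}$, such that:*

1. *(Yes-instance) If $\varphi$ is satisfiable, some labelling satisfies all edges.*
2. *(No-instance) Otherwise, every labelling satisfies at most $|E|/g$ edges.*

This is the PCP theorem followed by parallel repetition. The instance is the clause-variable game for Feige's 3SAT-5 [5, Section 2], repeated $t=O(\log g)$ times. Its degrees are $3^t$ and $5^t$, and it needs at most $7^t$ labels.

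**Theorem 3.** *There is a constant $\gamma>0$ such that neither directed VDC nor directed EDC has a polynomial-time $\gamma\frac{\log n}{\log\log n}$-approximation, unless $NP\subseteq DTIME(n^{O(\log\log n)})$.*

We first encode Label Cover as a network. Each vertex becomes a grid, in which Lemma 2 forces the labels to appear in non-decreasing order. A non-decreasing sequence of labels changes fewer than $L$ times. So if we repeat all the edges in many rounds, each vertex keeps a single label during most rounds.

**Lemma 4.** *Given $g$ and an instance as in Theorem 2, one can construct, in time polynomial in $g$ and the size of the instance, a network $A$ with $m$ pairs, each interfering with fewer than $2Lgd^2$ others, such that $\rho(A)=m$ for a Yes-instance and $\rho(A)\le 3m/g$ for a No-instance.*

*Proof.* Let $T=Lg$, and call the elements of $[T]$ *rounds*. Fix an order on $E$. For $w\in U\cup V$, let $E_w$ be the set of edges at $w$, and order the sets
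$$X_w=[T]\times E_w,\qquad Y_w=[L]\times[T]\times E_w$$
lexicographically. Give each $u\in U$ a grid with inputs $X_u$ and outputs $Y_u$. Give each $v\in V$ a grid with inputs $Y_v$ and outputs $X_v$. For each round $r$ and each edge $e=uv$, add:

- a pair $(r,e)$, whose source is input $(r,e)$ of $u$ and whose sink is output $(r,e)$ of $v$;
- for every $(a,b)\in R_e$, an edge, called a *link*, from output $(a,r,e)$ of $u$ to input $(b,r,e)$ of $v$.

All links go from $U$ to $V$, so this is a network $A$, with $m=T|E|$ pairs. The source of $(r,uv)$ can reach the sink of $(r',u'v')$ only if $uv'\in E$. Hence each source reaches at most $Td^2$ sinks, and each sink is reached from at most $Td^2$ sources. These counts allow for the pair itself, so each pair interferes with fewer than $2Td^2$ others.

Suppose that $f$ satisfies all edges. Route the pair $(r,e)$, where $e=uv$, along the hook to output $(f(u),r,e)$ of $u$, then along the link to input $(f(v),r,e)$ of $v$, and then along the hook to its sink. For each $w$, the map $(r,e)\mapsto(f(w),r,e)$ preserves order. By Lemma 2 these routes are disjoint, so $\rho(A)=m$.

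Now consider a family of disjoint routes for a No-instance. A route of the pair $(r,e)$, where $e=uv$, uses exactly one link, and that link goes from the grid of $u$ to the grid of $v$. Since $e$ is the only edge joining $u$ and $v$, the link goes from an output $(a,r',e)$ to an input $(b,r',e)$ with $(a,b)\in R_e$. The value of $r'$ will not matter. We say that the route belongs to round $r$, and that it *shows* label $a$ at $u$ and label $b$ at $v$.

Fix $w\in U\cup V$, and list the routes through its grid in increasing order of their pairs $(r,e)\in X_w$. By Lemma 2, the elements of $Y_w$ at which they use their links are also in increasing order. The labels shown at $w$ are therefore non-decreasing along the list. Each round occupies an interval of the list. So fewer than $L$ rounds are *mixed at $w$*, meaning that two of their routes show different labels at $w$.

Discard the route of $(r,uv)$ whenever round $r$ is mixed at $u$ or at $v$. This discards at most $2L|E|$ routes. The remaining routes of any one round show at most one label at each vertex. Extend these labels arbitrarily to a labelling. It satisfies the edge of each of those routes, so there are at most $|E|/g$ of them. Altogether,
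$$\rho(A)\le 2L|E|+\frac{T|E|}{g}=\frac{3m}{g}.\qquad\square$$

**Proof of Theorem 3:** Let $\varphi$ be a 3-CNF formula of size $\sigma\ge4$, and put $g=\lceil\log\sigma\rceil$. Apply Theorem 2, then Lemma 4, and then Lemma 3 with $\Delta=2Lgd^2=g^{O(1)}$. We obtain a digraph $G$ with
$$\nu_v(G)\ge \frac{Nm}{4}\ \text{ if $\varphi$ is satisfiable},\qquad \nu_v(G)\le\frac{4Nm}{g}\ \text{ otherwise}.$$
Any approximation with ratio less than $g/16$ distinguishes the two cases. By Lemma 1, the same holds for EDC on $G'$.

We have $N=g^{O(g)}$, and $A$ has size $\sigma^{O(\log g)}=2^{O(g\log g)}$. So the order $n$ of either $G$ or $G'$ satisfies
$$2^g\le n\le 2^{Kg\log g}$$
for an absolute constant $K$. It follows that $\frac{\log n}{\log\log n}\le Kg$. With $\gamma=1/(17K)$, a $\gamma\frac{\log n}{\log\log n}$-approximation has ratio at most $g/17$ on these graphs, and so it decides whether $\varphi$ is satisfiable. The construction and the algorithm together take time $2^{O(g\log g)}=\sigma^{O(\log\log\sigma)}$. □

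Since $\log^{1-\epsilon}n=o(\frac{\log n}{\log\log n})$ and $n^{O(\log\log n)}$ is quasi-polynomial, we recover both hardness statements of [12].

**Corollary 1.** *For every $\epsilon>0$, directed EDC and VDC have no $O(\log^{1-\epsilon}n)$-approximation unless $NP\subseteq DTIME(2^{\mathrm{polylog}(n)})$. If $NP\not\subseteq DTIME(2^{n^\delta})$ for some $\delta>0$, then they have no $\gamma\frac{\log n}{\log\log n}$-approximation, where $\gamma$ is the constant of Theorem 3.*
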